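# Escalation in Repeated Dollar Auctions: How Far Can a Learning Bidder Be Lured?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how often an opponent can make a learning bidder bid at least $z$ for a stake $s$ in the repeated dollar auction. For every no-regret bidder the long-run frequency is at most $s/z$. We show that ELP, the algorithm proposed for this setting by Waniek, Tran-Thanh and Michalak, is essentially as bad as this bound permits. When all strategies are available, an oblivious opponent forces frequency $(s-O(\log s))/z$, and the same holds for every mean-based algorithm. With $K$ basic strategies, the worst case is of order $\min\{Ke^{1-z/s},s/z\}$ over a wide range of parameters. In contrast, the smallest frequency compatible with no regret is $(1-2/s)^{(z-s)/2}$, up to a factor $1+O(s^{-2})$. We give an algorithm that attains it with the same feedback as ELP and, up to logarithms, the same regret bound.

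**CCS Concepts:** Theory of computation → Online learning algorithms; Algorithmic game theory.

**Keywords:** dollar auction; escalation; mean-based learning

## 1. INTRODUCTION

What makes many conflicts dangerous is not their average cost, but the chance that one of them gets out of hand. Shubik's dollar auction [18] is the standard model of this danger. Two players bid for a prize and both pay their last bids, so the player who is behind is always tempted to bid once more.

O'Neill [16] showed that rational players with known budgets do not escalate when they use pure strategies. Escalation returns with mixed strategies [12], private information [5] or spite [20, 22]. Waniek, Tran-Thanh and Michalak [21] then asked whether a player can avoid it by learning from repeated encounters. They observed that playing a strategy reveals the outcome of all its *prefixes*, which are the strategies that give up earlier. With this side information, the ELP algorithm [13] has regret $\tilde O(\sqrt{\alpha T})$, where $\alpha$ is the independence number of the prefix graph.

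However, a regret bound concerns average profit. A bidder who often wins cheaply can have no regret and still, at regular intervals, spend her whole budget on one dollar. We therefore study escalation directly: *in what fraction of auctions can a learning bidder be made to bid at least $z$?* Our results are as follows.

- **ELP escalates almost as often as a no-regret bidder can.** Suppose that all strategies are available and $s\ge14$. For every $z$ between $2s$ and the budget, its worst-case frequency lies between $(s-O(\log s))/z$ and $s/z$ (Theorem 10).
- **The cause is the variety of strategies.** With $K$ basic strategies and their truncations, the frequency is at most about $Ke^{1-z/s}$. The factor $K$ is attained until the bound approaches $s/z$ (Theorems 4 and 9).
- **Almost all of this escalation is avoidable.** The optimal frequency among no-regret bidders decays exponentially in $z$, and we determine it within a factor $1+\frac1{s(s-2)}$. One algorithm attains it for all $z$ at once (Corollary 12).

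For example, let a dollar be auctioned in steps of five cents, with budgets of twenty dollars. In the long run, ELP can be made to bid its entire budget in more than 3% of auctions. The optimal frequency is about two auctions in a billion.

Section 2 gives the definitions, and Section 3 proves the upper bounds. Sections 4 and 5 construct the opponents, and Section 6 presents the new algorithm. Related work and conclusions follow.

## 2. PRELIMINARIES

In this section we recall the model of [21] and define our measure of escalation.

### 2.1 The Dollar Auction

The stake $s$, the common budget $b$ and all bids are integers. A randomly chosen starter may bid, pass, or offer the first move to the other player. Afterwards the players alternately overbid or pass. A player who passes leaves the auction, the highest bidder wins, and both pay their last bids. If nobody bids, nobody wins.

Throughout, $s\ge6$ and $2s\le z\le b$. We call the learner "she" and the opponent "he".

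A strategy assigns a move to every state $(x,y)$, where $x$ is her last bid and $y$ is his. The set of all strategies is $\mathcal S$. We keep passing and offering the turn as distinct moves. Her *loss* is $s$ minus her profit. It equals her final bid, plus $s$ if she does not win, and so lies in $[0,b+s]$.

Strategy $g$ is a *prefix* of $f$, written $g\preceq f$, if in every state it either agrees with $f$ or passes. For $0\le\theta\le b$, the *cap* $f^\theta$ is the prefix that replaces every bid above $\theta$ by a pass. Caps resemble the threshold strategies of [21], but they limit her own bid. We write $[\mathcal F]$ for the set of all caps of strategies in $\mathcal F$.

The learner has a set $\mathcal S_0\subseteq\mathcal S$ of available strategies, and we assume $[\mathcal S_0]=\mathcal S_0$. The independence number $\alpha$ is the size of the largest antichain of $(\mathcal S_0,\preceq)$.

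### 2.2 Repeated Play

In round $t\le T$, a meta-strategy $A$ draws $f_t\in\mathcal S_0$. Simultaneously, the opponent chooses how to respond to each history of bids. As in [21], he is unrestricted, and his choice may depend on earlier rounds. Together with the identity of the starter, it determines the loss $c_t(g)$ of every strategy $g$. The learner sees the bids, so she can compute $c_t(g)$ for all $g\preceq f_t$.

The regret $U_A(T)$ is the supremum, over opponents and $g\in\mathcal S_0$, of $\mathbb E\sum_t(c_t(f_t)-c_t(g))$. We call $A$ *no-regret* if $U_A(T)=o(T)$. Its *escalation frequency* is

$$\mathrm{Esc}_A(z)=\limsup_{T\to\infty}\ \sup_{\text{opponents}}\ \frac1T\,\mathbb E\,\#\{t:\text{she bids at least }z\text{ in round }t\}.$$

All our lower bounds use oblivious opponents, whose choices do not depend on her play in earlier rounds.

**PROPOSITION 1.** *Every no-regret $A$ has $\mathrm{Esc}_A(z)\le s/z$.*

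PROOF. A cap $f^0$ always has loss $s$, so her expected total loss is at most $sT+o(T)$. Losses are nonnegative, and every counted round contributes at least $z$. □

### 2.3 ELP and Mean-Based Algorithms

Call round $t$ *$\varepsilon$-bad* if

$$\sum_{u<t}c_u(f_t)>\min_{g\in\mathcal S_0}\sum_{u<t}c_u(g)+\varepsilon T.$$

We call $A$ *mean-based* if, for every $\varepsilon>0$, the expected number of $\varepsilon$-bad rounds is $o(T)$, uniformly over opponents. This is an averaged form of the definition of Braverman et al. [4].

ELP [13, 21] draws $f_t$ from a distribution $P_t$. Let $O_t(g)=\sum_{f\succeq g}P_t(f)$ be the probability of observing $g$. The algorithm estimates the reward $r_t(g)=1-c_t(g)/(b+s)$ by

$$\tilde r_t(g)=r_t(g)\,\mathbf 1[g\preceq f_t]/O_t(g).$$

It plays in proportion to $\exp(\beta\sum_{u<t}\tilde r_u(g))$, except for an exploration probability $\gamma\le\beta|\mathcal S_0|$ that ensures $O_t(g)\ge\beta$. Its tuning satisfies $\beta\to0$ and $\beta T\to\infty$, and makes it no-regret [21, Corollary 3].

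**LEMMA 2.** *ELP is mean-based.*

PROOF. The errors $\tilde r_u(g)-r_u(g)$ are martingale differences with variance at most $1/\beta$. Put $\varepsilon'=\varepsilon/(b+s)$ and fix $t$. By Chebyshev's inequality, all cumulative errors before round $t$ are at most $\varepsilon'T/4$ in absolute value, except with probability $16|\mathcal S_0|/(\varepsilon'^2\beta T)$. When they are, round $t$ is $\varepsilon$-bad with probability at most $\gamma+|\mathcal S_0|e^{-\beta\varepsilon'T/2}$. Both bounds tend to zero. □

## 3. BIDDING WITH CAPS

We first show that a bidder who would gain nothing from a cap rarely escalates. Put

$$\ell=z-s,\qquad \lambda=\sqrt{1-2/s},\qquad \pi(z)=(1-1/s)^2\lambda^{\ell-2}=\Big(1+\frac1{s(s-2)}\Big)\lambda^\ell .$$

### 3.1 An Inequality for a Single Auction

**LEMMA 3.** *There are weights $a_0,\dots,a_{\ell-1}\ge0$ with sum $1$, depending only on $s$ and $z$, such that for every strategy $f$ and every round $t$,*

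$$s\cdot\mathbf 1[c_t(f)\ge z]\ \le\ s\,\pi(z)+\sum_\theta a_\theta\big(c_t(f)-c_t(f^\theta)\big).\tag{1}$$

PROOF. Define

$$\omega(0)=\pi(z),\qquad \omega(y)=(1-1/s)\lambda^{\ell-1-y}\ \ (1\le y<\ell),\qquad \omega(y)=1\ \ (y\ge\ell).$$

Every ratio $\omega(y)/\omega(y+1)$ lies in $[\lambda,1]$. It is at least $1-1/s$ when $y=0$ or $y\ge\ell-1$. For $y<y'$ let

$$\Delta(y,y')=(y'-y)\,\omega(y')-s\big(\omega(y')-\omega(y)\big).$$

Bernoulli's inequality gives $\lambda^d\ge1-d/s$ for $d\ge2$. Hence

$$\Delta(y,y')\ge0\quad\text{if } y'\ge y+2,\ \text{ or } y=0,\ \text{ or } y\ge\ell-1.\tag{2}$$

Take $a_0=\omega(1)$, and $a_\theta=\omega(\theta+1)-\omega(\theta)$ for $\theta\ge1$. Let $x_1<\dots<x_n$ be the bids made by $f$, and put $x_0=0$ and $c=c_t(f)$. Then $c_t(f^0)=s$. Moreover, $c_t(f^\theta)=s+x_{i-1}$ for $x_{i-1}\le\theta<x_i$, and $c_t(f^\theta)=c$ for $\theta\ge x_n$. So the right side of (1) equals

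$$\omega(0)c+\sum_{i=1}^n\big(\omega(x_i)-\omega(x_{i-1})\big)(c-s-x_{i-1})=\omega(x_n)(c-x_n)+\sum_{i=1}^n\Delta(x_{i-1},x_i),$$

by summation by parts. The opponent bids between any two of her bids, so $x_i\ge x_{i-1}+2$ for $i\ge2$. By (2), every term in the last expression is nonnegative. This proves (1) when $c<z$.

If $c\ge z$, then $x_n\ge\ell$. Let $i$ be the first index with $x_i\ge\ell$. By (2),

$$\Delta(x_{i-1},x_i)=\Delta(x_{i-1},\ell)+x_i-\ell\ge x_i-\ell.$$

The later $\Delta$-terms and the term $\omega(x_n)(c-x_n)$ add up to $c-x_i$. The total is therefore at least $c-\ell\ge s$. □

### 3.2 Escalation Analysis

Call a strategy *moderate* if it never raises its own previous bid by more than $s$. A larger raise is always worse than passing.

**THEOREM 4.** *Let $\mathcal S_0=[\mathcal F]$, where $\mathcal F$ consists of $K$ moderate strategies. Then every mean-based $A$ has $\mathrm{Esc}_A(z)\le K\pi(z)$.*

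PROOF. Fix $\varepsilon>0$ and $f\in\mathcal F$. Consider the rounds that are not $\varepsilon$-bad and in which she plays a cap of $f$ and bids at least $z$. If there are any, let $t$ be the last, and let $g=f^\theta$ be the strategy played in it. Then $\theta\ge z$.

Let $u<t$ be another of these rounds. In round $u$, strategy $g$ copies $f$ until $f$ first bids at least $z$. It then either makes that bid or passes with a last bid of at least $z-s$. In both cases $c_u(g)\ge z$.

Now sum (1) for $g$ over all rounds before $t$. The caps of $g$ belong to $\mathcal S_0$, and round $t$ is not $\varepsilon$-bad. So there are at most $\pi(z)T+\varepsilon T/s$ such rounds $u$. Sum over $f$, add the $o(T)$ expected bad rounds, and let $\varepsilon\to0$. □

## 4. LURING A LEARNER

We now develop the tools for our lower bounds.

### 4.1 Ladders and Profiles

A *ladder* is a sequence $h=(x_1,\dots,x_n)$ with $n\ge2$, $x_1\ge1$, $x_{i+1}\ge x_i+2$ and $x_n=z$. We identify it with the strategy that opens with $x_1$, bids $x_{i+1}$ in state $(x_i,x_i+1)$, and passes elsewhere. A strategy *follows* $h$ if it opens the auction and its first $n$ bids are those of $h$ when it is always overbid by one.

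The *nodes* of a set $H$ of ladders are their proper initial segments. They form a tree. We write $h^-$ for $h$ without its last bid, and we only use sets $H$ in which $h^-$ lies on no ladder other than $h$.

A *profile* is a function $m$ from nodes to $[0,1]$ that equals $1$ at the empty sequence and is nonincreasing along every ladder. It defines an opponent who never opens the bidding. He draws $\xi$ uniformly from $[0,1]$ and responds to her sequence of bids $v$ as follows.

- If $v$ is a node, he overbids by one when $\xi<m(v)$, and passes otherwise.
- If $v\in H$, he passes.
- In all other cases he bids $b$, unless she has already bid $b$.

The expected loss of every strategy is affine in $m$. A strategy that follows $h$ always wins, bids $z$ with probability $m(h^-)$, and has expected loss

$$C_m(h)=\sum_{i=1}^n(x_i-x_{i-1})\,m(x_1,\dots,x_{i-1}),\qquad x_0=0.\tag{3}$$

We call $m$ *binding* if $C_m$ is constant on $H$ and every strategy that follows no ladder of $H$ has strictly larger expected loss. When $C_m$ is constant, the part of (3) paid after a node $v$ is the same for all ladders through $v$. We denote it by $\rho(v)$.

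**LEMMA 5.** *Suppose that $C_m$ is constant, that $\rho(v)<s\,m(v)$ at every node, and that $m$ drops strictly from the parent of $h^-$ to $h^-$ for every $h\in H$. Then $m$ is binding.*

PROOF. Consider a strategy that leaves the tree at a node $v$, where its last bid is $x$. It gets to make this decision with probability $m(v)>0$. Unless it bids $b$, it does not win, so its further expected loss is at least $s\,m(v)>\rho(v)$.

If it bids $b$, its further expected loss is $(b-x)m(v)\ge(z-x)m(v)\ge\rho(v)$. The last inequality is strict unless $v=h^-$ for some $h$. In that case $b>z$, since bidding $z$ would follow $h$. □

### 4.2 Unavoidable Escalation

**THEOREM 6.** *If $\mathcal S_0=\mathcal S$, then every no-regret $A$ has $\mathrm{Esc}_A(z)\ge\lambda^\ell$.*

PROOF. Use a single ladder. It starts at $x_1\in\{1,2\}$ with $x_1\equiv\ell\pmod2$, climbs in steps of $2$ to $\ell+2$, and then goes to $z$. At each step of size $d$ that ends at or below $\ell$, multiply $m$ by $1-d/s$. At the step to $\ell+2$, multiply it by $1-\delta$, where $0<\delta<1$.

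The ratio $\rho/m$ equals $s-2$ at the bid $\ell+2$, and $2+(1-\delta)(s-2)<s$ at the bid $\ell$. It stays below $s$ at all earlier nodes, because $d+(1-d/s)s=s$. So $m$ is binding by Lemma 5.

Let the opponent use $m$ independently in every round. Each round in which she does not follow the ladder adds at least a fixed positive amount to her expected regret. Hence she follows it in all but $o(T)$ rounds in expectation, and $\mathrm{Esc}_A(z)\ge m(h^-)\ge(1-\delta)\lambda^\ell$. Let $\delta\to0$. □

### 4.3 Steering a Mean-Based Learner

The next lemma adapts the control formulation of Deng, Schneider and Sivan [6]. A *cycle* is a finite sequence of phases, where phase $j$ has a profile $m_j$ and a duration $\tau_j>0$. Some phases are *marked*, and each marked phase has a *target* $h_j\in H$. Given $\Psi_0\in\mathbb R^H$, define the *accounts* of the ladders by $\Psi_j=\Psi_{j-1}+\tau_jC_{m_j}$.

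**LEMMA 7.** *Let $H\subseteq\mathcal S_0$. Suppose that the time average of the profiles is binding, and that in every marked phase $h_j$ minimises both $\Psi_{j-1}$ and $\Psi_j$. Then every mean-based $A$ has*

$$\mathrm{Esc}_A(z)\ge\sum_{j\text{ marked}}\tau_j\,m_j(h_j^-)\Big/\sum_j\tau_j .$$

PROOF. Consider the profile that equals $0$ at $h^-$ and $1$ elsewhere. It gives every other ladder loss $z$, and gives $h$ a smaller loss. By playing it for a suitable time, the opponent can *lower* the account of $h$, relative to all the others, by any prescribed amount.

Before each marked phase, insert a phase that lowers its target by $\delta$. After it, insert phases that lower every other ladder by $\delta$. All ladders still gain the same amount over a cycle. By continuity, the average profile is still binding when $\delta$ is small. The opponent begins with a finite prelude that creates $\Psi_0$ up to a common constant, and then repeats the modified cycle $n$ times.

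Accounts are linear within a phase, so throughout a marked phase the target leads all other ladders by at least $\delta$. A strategy that follows no ladder falls behind by a fixed positive amount per cycle. So there is $n_0$, independent of $n$, such that after $n_0$ cycles, in every marked phase, all strategies not following the target trail it by at least $\delta$.

Let $\tau^*$ be the total duration, and stretch the schedule over $T$ rounds with independent draws of $\xi$. By Hoeffding's inequality, with probability $1-o(1)$ all cumulative losses stay within $o(T)$ of their expectations. On this event, failing to follow the target in one of these marked phases makes a round $\delta/(2\tau^*)$-bad. Thus the expected number of failures is $o(T)$.

When she follows the target, she bids $z$ with probability $m_j(h_j^-)$, because the current $\xi$ is independent of $f_t$. Let $T\to\infty$, then $n\to\infty$, and then $\delta\to0$. □

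## 5. ESCALATION OF ELP

We now show that the bounds of Theorem 4 and Proposition 1 are essentially attained.

### 5.1 Entrances and Branches

Let $4\le D<s$. An *entrance* is a sequence of positive bids that ends at $D$ and has gaps of at least $2$. Entrances correspond to subsets of $\{1,\dots,D-2\}$ without consecutive elements. Their number is the Fibonacci number $F_D$, where $F_1=F_2=1$.

Put $q=1-4/s$ and $\zeta=z-D$. Write

$$\zeta=d_0+\dots+d_N,\qquad d_0=\dots=d_{N-1}=4,\qquad s-4\le d_N<s.$$

Since $z\ge2s$, we have $N\ge1$. Define $L_i=\sum_{j\ge i}d_jq^{j-i}$. Then $s-L_i=q(s-L_{i+1})$ for $i<N$, so

$$s-4\le L_i<s.\tag{4}$$

Our ladders consist of an entrance, then $N$ *rungs* that each raise the bid by $4$, and a final step $d_N$. A rung is either one step of $4$ or two steps of $2$. The ladders with a common entrance form a *branch*. A node reached after exactly $i$ rungs is a *junction* of depth $i$.

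We specify profiles only at junctions. They equal $1$ before the end of an entrance, and in the middle of a rung they keep the value of the preceding junction.

**LEMMA 8.** *Suppose that $m$ equals $\bar m_i$ at all junctions of depth $i$, that $0<\bar m_{i+1}\le q\bar m_i$ for $i<N$, and that $D+\sum_id_i\bar m_i<s$. Then $m$ is binding.*

PROOF. Every ladder has expected loss $D+\sum_id_i\bar m_i$. At depth $N$ we have $\rho=d_N\bar m_N<s\bar m_N$. By backward induction, at depth $i$ we have $\rho<4\bar m_i+s\bar m_{i+1}\le s\bar m_i$. In the middle of a rung, $\rho$ is smaller and $m$ is unchanged. Before the end of an entrance, $\rho<s$ and $m=1$. Now apply Lemma 5. □

### 5.2 Bidding with K Basic Strategies

**THEOREM 9.** *Let $4\le D<s$ and $2\le K\le F_D$. There is a set $H$ of $K$ moderate strategies such that $\mathcal S_0=[H]$ has $\alpha=K$, and every mean-based $A$ on $\mathcal S_0$ satisfies*

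$$\mathrm{Esc}_A(z)\ge p:=\min\Big\{K\Big(1-\frac Ds\Big)\Big(1-\frac4s\Big)^{(z-s)/4},\ \frac{s-s/K-D-8}{z}\Big\}.$$

PROOF. Assume $p>0$, and note that $p<1/2$. Take $K$ ladders with distinct entrances and one-step rungs. They are moderate and pairwise incomparable, and their caps form $K$ chains. Hence $\alpha=K$.

Let $\bar m_i=(1-D/s)q^i$. Since $4N\le z-s$ and $D+4N>s$, we have $p/K\le\bar m_N<1/2$. Under this profile, the final bid of a ladder is

$$X(\xi)=D+\sum_id_i\mathbf 1[\xi<\bar m_i].$$

By (4), its mean $\mu=D+(1-D/s)L_0$ lies in $[s-4,s)$. So the profile is binding by Lemma 8.

We claim that there is a set $J\supseteq[0,p/K]$ of measure $1/K$ on which $X$ has mean $\mu$. Let $J=[0,p/K]\cup I$, where $I\subseteq[p/K,1]$ is an interval of length $(1-p)/K$. When $I$ is leftmost, the mean is at least $\mu$, because $X$ is nonincreasing. For $\xi\ge1/2$,

$$X(\xi)\le D+4\,\#\{i\ge0:q^i>\xi\}\le D+4+s\ln(1/\xi)\le D+4+2s(1-\xi).$$

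So when $I$ is rightmost, the mean is at most $pz+D+4+s/K\le s-4\le\mu$. The claim follows by continuity.

Use $K$ marked phases of unit duration. In phase $j$ the target is ladder $j$. Its junctions receive the values $\Pr(\xi<\bar m_i\mid\xi\in J)$, and those of all other ladders receive $\Pr(\xi<\bar m_i\mid\xi\notin J)$.

The average profile is $\bar m$. Every ladder has expected loss $\mu$ in every phase, so with $\Psi_0=0$ all accounts remain equal. The target bids $z$ with probability at least $p$. Lemma 7 completes the proof. □

Let $s\to\infty$ with $z=o(s^2)$ and $\log K=o(s)$, and take $D=O(\log K)$. Together with Proposition 1 and Theorem 4, this places the worst frequency of ELP over $K\ge2$ moderate basic strategies between

$$(1-o(1))\min\Big\{Ke^{1-z/s},\Big(1-\frac1K\Big)\frac sz\Big\}\quad\text{and}\quad(1+o(1))\min\Big\{Ke^{1-z/s},\frac sz\Big\}.$$

### 5.3 Bidding with All Strategies

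For a fixed stake there are only boundedly many entrances, so the bound of Theorem 9 eventually decays exponentially in $z$. To prevent this, we let the ladders split at every rung.

The opponent fights all the way to $z$ along the ladder that currently leads. He also rotates the lead, so that successive fights leave each junction by alternate exits. A fixed ladder then sees half of the remaining fights end at each rung, and continuing looks profitable. The learner, who keeps changing ladders, pays for every fight in full.

**THEOREM 10.** *Let $s\ge14$ and $\mathcal S_0=\mathcal S$, and let $D=O(\log s)$ be the least integer with $F_D\ge s$. Every mean-based $A$ has $\mathrm{Esc}_A(z)\ge(s-D)/(z-D)$. In particular, for all $2s\le z\le b$,*

$$\frac{s-D}{z-D}\le\mathrm{Esc}_{\mathrm{ELP}}(z)\le\frac sz .$$

PROOF. We have $8\le D<s$. Take $s$ branches, each containing all $2^N$ choices of rungs. Within a branch, label the junctions of depth $i$ by the residues modulo $2^i$, so that the parent of a junction is its reduction modulo $2^{i-1}$. Ladders are then residues $h$ modulo $2^N$. For a function $n$ on the junctions of a branch, put

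$$\Lambda n(h)=\sum_{i=0}^Nd_i\,n(h\bmod2^i).$$

This is the loss (3) without the entrance cost $D$. We omit that common cost from all accounts.

*Step 1: two functions on a branch.* For $k\in\mathbb Z$, let $w_k$ be the indicator of the junctions on ladder $k\bmod2^N$. Let $\chi_j(u)=1$ if $1\le(u\bmod2^j)\le2^{j-1}$, and $\chi_j(u)=0$ otherwise. For a junction $v$ of depth $i$, define

$$n_k(v)=q^i\Big(a-\sum_{j=1}^i\frac{4\zeta}{L_j}(2q)^{-j}\chi_j(v-k)\Big),$$

where the constant $a$ is given by

$$aL_0=s\zeta+2\zeta(1-2^{-N})-\sum_{i=0}^Nd_i2^{-i}.\tag{5}$$

The subtracted terms in $n_k$ are extra concessions. At each junction, they favour the exit that the next fight will take.

The right side of (5) lies in $[s\zeta,(s+2)\zeta]$. Hence, by (4),

$$\zeta\le a\le\frac{s+2}{s-4}\,\zeta.\tag{6}$$

The sum in the definition of $n_k$ is at most

$$\frac{4\zeta}{(s-4)(2q-1)}=\frac{4s\zeta}{(s-4)(s-8)}\le\zeta,$$

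since $s\ge14$. Therefore $n_k\ge0$. Also, $n_k$ equals $a$ at depth $0$, and its value at any other junction is at most $q$ times its value at the parent.

*Step 2: these functions rotate the lead.* Write $u_i=(h-k)\bmod2^i$, and define

$$\Phi_k(h)=\sum_{i=1}^N2^{-i}\big(d_iu_i+2\zeta\min\{u_i,2^i-u_i\}\big).$$

If $h\not\equiv k\pmod{2^N}$, then the first nonzero $u_i$ equals $2^{i-1}$. Thus

$$\Phi_k(k)=0,\qquad\Phi_k(h)\ge\zeta\quad\text{for }h\not\equiv k.\tag{7}$$

When $k$ increases by one, $u_i$ changes by $2^i\mathbf 1[u_i=0]-1$, and $\min\{u_i,2^i-u_i\}$ changes by $1-2\chi_i(h-k)$. On the other hand,

$$\Lambda w_k(h)=\sum_{i=0}^Nd_i\mathbf 1[u_i=0],\qquad\Lambda n_k(h)=aL_0-4\zeta\sum_{i=1}^N2^{-i}\chi_i(h-k).$$

Combining these formulas with (5) gives

$$\Phi_k+\Lambda w_k+\Lambda n_k=\Phi_{k+1}+s\zeta.\tag{8}$$

*Step 3: the cycle.* Fix $\tau>\zeta/(s-D)$, so that $\tau>1$. Divide time into blocks $[j\tau,(j+1)\tau]$, $j\in\mathbb Z$. Block $j=ks+r$, with $0\le r<s$, belongs to branch $r$. On the junctions of that branch the opponent uses:

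- the function $0$ for the first $\tau-1$ units of the block;
- the function $w_k$ for the last unit, which is a marked phase whose target is ladder $k$ of this branch;
- the function $n_k/((s-1)\tau)$ for the next $s-1$ blocks, during which we call the branch *idle*.

All values are at most $1$, by (6) and the inequality $(s+2)(s-D)\le(s-1)(s-4)$. So these functions define profiles. The schedule has a period of $s2^N$ blocks, and one period is our cycle.

*Step 4: the average profile is binding.* In every branch, the average profile is $1/(s\tau)$ times the average of $w_k+n_k$ over $k$. At a given depth, both functions depend only on $v-k$, so their averages depend only on the depth.

The average of $w_k$ at depth $i$ is $2^{-i}$, and $1/2\le q$. Together with Step 1, this gives $0<\bar m_{i+1}\le q\bar m_i$. Summing (8) over a period gives $D+\sum_id_i\bar m_i=D+\zeta/\tau<s$. So Lemma 8 applies.

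*Step 5: the target leads.* By (8), we can choose the initial accounts so that, at the start of every block $j=ks+r$, the accounts of branch $r$ are $j\zeta+\Phi_k$. They do not change until the marked phase. Since $\Lambda w_k(k)=\zeta$, the target's account rises in that phase from $j\zeta$ to $(j+1)\zeta$. By (7), all other accounts in the branch are at least $(j+1)\zeta$ throughout.

It follows that every account is at least $t\zeta/\tau$ at both endpoints $t$ of an idle period. By linearity, the same holds throughout the period. So the accounts of all idle branches are at least $j\zeta$ at the start of the marked phase of block $j$, and at least $(j+1)\zeta$ at its end. The target is therefore a minimiser at both times.

Marked phases occupy a fraction $1/\tau$ of the cycle, and in them the target bids $z$ with certainty. Lemma 7 gives $\mathrm{Esc}_A(z)\ge1/\tau$. Let $\tau$ decrease to $\zeta/(s-D)$. The statement about ELP follows from Lemma 2 and Proposition 1. □

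## 6. A STOP-LOSS META-BIDDING ALGORITHM

ELP compares fixed strategies with one another. It never checks whether a cap would have improved the changing sequence of strategies that it actually played. This check needs no exploration, because caps are prefixes.

### 6.1 The Algorithm

We use the fixed-point method of [19, 8] and the implicit exploration of [11]. The *experts* are $M=|\mathcal S_0|+b$ maps from $\mathcal S_0$ to itself. There is one constant map for each $g\in\mathcal S_0$, and one map $f\mapsto f^\theta$ for each $0\le\theta<b$. Write $\bar c_t=c_t/(b+s)$.

**Algorithm 1 (Stop-Loss).** Set $\eta=\sqrt{\ln M/(\alpha T\ln(1+T))}$. In each round $t$:

1. Give each expert $\phi$ probability $Q_t(\phi)\propto\exp(-\eta\sum_{u<t}\hat c_u(\phi))$.
2. Let $P_t$ be a stationary distribution of the Markov chain that moves from $f$ to $\phi(f)$, where $\phi\sim Q_t$. Play $f_t\sim P_t$.
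3. For the constant map $g$, set $\hat c_t(g)=\bar c_t(g)\mathbf 1[g\preceq f_t]/(O_t(g)+\eta)$.
4. For the cap $\theta$, set $\hat c_t(\theta)=\bar c_t(f_t^\theta)$.

### 6.2 Regret and Escalation Analysis

**THEOREM 11.** *Let $B_T=4(b+s)\sqrt{\alpha T\ln M\ln(1+T)}$. Stop-Loss has regret at most $B_T$. For every opponent and every $2s\le z\le b$, the expected number of rounds in which it bids at least $z$ is at most $\pi(z)T+B_T/s$.*

PROOF. We show that every expert $\phi$ satisfies

$$\mathbb E\sum_t\big(c_t(f_t)-c_t(\phi(f_t))\big)\le B_T.\tag{9}$$

For constant maps, this is the regret bound. For caps, it gives the escalation bound once we sum (1) over $t$ with $f=f_t$. Inequality (9) is trivial when $T<\alpha$, so assume $T\ge\alpha$.

The estimates are nonnegative, so the standard inequality for exponential weights gives

$$\sum_t\langle Q_t,\hat c_t\rangle-\sum_t\hat c_t(\phi)\le\frac{\ln M}\eta+\frac\eta2\sum_t\langle Q_t,\hat c_t^{\,2}\rangle.\tag{10}$$

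Let $\Gamma_t=\sum_{g\in\mathcal S_0}Q_t(g)/(O_t(g)+\eta)$. Stationarity implies $Q_t(g)\le P_t(g)$. By Dilworth's theorem [7], $\mathcal S_0$ can be partitioned into $\alpha$ chains. In a chain $g_1\succ g_2\succ\cdots$ we have $O_t(g_j)\ge\sum_{i\le j}P_t(g_i)$, so the chain contributes at most $\int_0^1du/(u+\eta)$. Since $1/\eta\le T^{3/2}$,

$$\Gamma_t\le\alpha\ln(1+1/\eta)\le\tfrac32\alpha\ln(1+T).$$

Let $\mathbb E_t$ denote expectation over $f_t$, given the past and the function $c_t$. Stationarity also gives $\sum_\phi Q_t(\phi)\,\mathbb E_t\bar c_t(\phi(f_t))=\mathbb E_t\bar c_t(f_t)$. From the definition of the estimates,

$$\mathbb E_t\hat c_t(\phi)\le\mathbb E_t\bar c_t(\phi(f_t)),\qquad
\mathbb E_t\langle Q_t,\hat c_t\rangle\ge\mathbb E_t\bar c_t(f_t)-\eta\Gamma_t,\qquad
\mathbb E_t\langle Q_t,\hat c_t^{\,2}\rangle\le1+\Gamma_t .$$

Substituting into (10) bounds the left side of (9) by

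$$(b+s)\Big(\frac{\ln M}\eta+3\eta\,\alpha T\ln(1+T)\Big)=B_T.\qquad\square$$

Combining this with Theorem 6, we obtain the optimal frequency.

**COROLLARY 12.** *For $\mathcal S_0=\mathcal S$ and all $2s\le z\le b$,*

$$\Big(1-\frac2s\Big)^{\frac{z-s}2}\le\inf_{A\text{ no-regret}}\mathrm{Esc}_A(z)\le\Big(1+\frac1{s(s-2)}\Big)\Big(1-\frac2s\Big)^{\frac{z-s}2}.$$

## 7. RELATED WORK

Our results draw on three lines of research.

### 7.1 The Dollar Auction

Escalation in a single auction has been studied for rational [16, 12, 5] and spiteful [20, 22] bidders, and for three players [15]. The repeated model, the prefix relation and the use of ELP come from [21], whose guarantees concern regret and average payoffs.

The concession probability $d/s$ in Theorem 6 is the one familiar from the war of attrition [14]. Lemma 3 is a pathwise counterpart, allowing jump bids, of the classical fact that bounded mean residual life forces an exponential tail [9].

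### 7.2 Manipulating Learners

Braverman et al. [4] introduced mean-based algorithms and showed that a seller can exploit them. Deng et al. [6] treated general games as control problems, and Lemma 7 is based on their idea. Rubinstein and Zhao [17] studied first-price auctions.

These works concern the manipulator's average payoff. We determine the tail of the learner's bids, and find a gap between polynomial and exponential decay. The alternating order of fights in Theorem 10 is that of a rotor walk [10].

### 7.3 Stronger Notions of Regret

Stop-Loss combines known techniques [19, 8, 11], and the bound on $\Gamma_t$ is a simple case of the graph inequalities in [1, 11]. By Lemma 3, algorithms with no swap regret [3] also achieve frequency at most $\pi(z)$. Their standard guarantees, however, are polynomial in $|\mathcal S_0|$, and guarantees for trigger regret [2] depend on the size of the game tree. Theorem 11 shows that $b$ extra experts suffice, so the dependence on $\alpha$ is preserved.

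## 8. CONCLUSIONS

We studied how often a learning bidder can be drawn into escalation. With few basic strategies, ELP escalates exponentially rarely. With all strategies, it escalates almost as often as the no-regret property allows. Checking actual play against caps reduces the frequency to essentially the smallest possible value.

Our lower bounds are limits as $T\to\infty$, and the horizons they require may be very long. It would be useful to know how quickly the lure can take effect. Our opponents also remember the bids of the current auction, and we do not know whether opponents restricted to $\mathcal S$ can achieve the same rates. Finally, Theorem 10 leaves stakes below $14$ open.

## APPENDIX

Table 1: Notation

| Symbol | Meaning |
|---|---|
| $s,\ b,\ z$ | Stake, budget, escalation level |
| $\mathcal S,\ \mathcal S_0$ | All strategies, available strategies |
| $f^\theta,\ [\mathcal F]$ | Cap of $f$, all caps of strategies in $\mathcal F$ |
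| $\alpha$ | Independence number of the prefix graph |
| $c_t(f)$ | Loss of $f$ in round $t$ |
| $\mathrm{Esc}_A(z)$ | Worst-case long-run frequency of bids of at least $z$ |
| $\pi(z)$ | Exponential bound of Section 3 |
| $h,\ h^-$ | Ladder, its last node |
| $m,\ C_m(h)$ | Profile, expected loss of $h$ against it |
| $D,\ N$ | Last bid of an entrance, number of rungs |
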